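\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Minimal size of the boundary control for a viscous Burgers' equation
with an unlimited uniform force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Marbach proved that the equation $y_t + y y_x - y_{xx} = u(t)$ on $[0,1]$, with
$y(t,0) = v(t)$ and $y(t,1) = 0$, is globally null controllable in any time $T$.
We ask how small the boundary control $v$ can be when no limit is put on the
force $u$. For $1 \le p < 2$, its $L^p$ norm can be made arbitrarily small. For
$2 \le p \le \infty$ and every nonconstant initial state, the least $L^p$ norm
is of exact order $T^{1/p-1}$ as $T \to 0$. For approximate control between two
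given states, in the same range of $p$, we also find the sharp constant. It is
the length of the shortest interval $(0,\ell)$ outside which the target agrees,
up to a constant, with a right translate of the initial state. The lower bounds
come from an estimate for the heat equation near a moving wall which is uniform
with respect to the motion.
\end{abstract}

% ==============================================================================
\section{Introduction}
% ==============================================================================

\subsection{Description of the problem and main results}

For $T > 0$ and $y_0 \in L^2(0,1)$, we study the system
\begin{equation}
\label{burgers}
\left\{
\begin{array}{rll}
 y_t + y y_x - y_{xx} & = u(t) & \quad \mbox{in } (0,T) \times (0,1), \\
 y(t,0) & = v(t) & \quad \mbox{in } (0,T), \\
 y(t,1) & = 0 & \quad \mbox{in } (0,T), \\
 y(0,x) & = y_0(x) & \quad \mbox{in } (0,1).
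\end{array}
\right.
\end{equation}
A \emph{trajectory} is a solution $y$ in
$X = L^2(0,T;H^1(0,1)) \cap C([0,T];L^2(0,1))$ for some $u \in L^1(0,T)$ and
$v \in L^2(0,T)$. All the trajectories that we construct have smooth controls.

Marbach~\cite{Marbach14} proved that, for all $T$ and $y_0$, some trajectory
satisfies $y(T) = 0$. We want to know how much of the work can be shifted from
the boundary control to the force. We therefore leave $u$ free and set
\[
 \Cost_p(T,y_0) = \inf \left\{ \|v\|_{L^p(0,T)} :
 y \mbox{ is a trajectory},\ y(0) = y_0,\ y(T) = 0 \right\}.
\]
The answer involves a length. For $y_0, y_1 \in L^2(0,1)$, let $\ell(y_0,y_1)$
be the least $\ell \in [0,1]$ for which there are $\sigma \in [0,\ell]$ and
$c \in \R$ such that
\begin{equation}
\label{def.ell}
 y_1(x) = y_0(x-\sigma) + c \quad \mbox{for almost every } x \in (\ell,1).
\end{equation}
The value $\ell = 1$ always qualifies, and the minimum exists because
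translations are continuous in $L^2$. Note that $1 - \ell(y_0,0)$ is the length
of the longest interval on which $y_0$ is constant. Thus $\ell(y_0,0) > 0$
unless $y_0$ is constant.

\begin{theorem}
\label{thm.exact}
There is an absolute constant $C_*$ such that, for all $y_0 \in L^2(0,1)$:
\begin{enumerate}
\item[(a)] If $1 \le p < 2$, then $\Cost_p(T,y_0) = 0$ for every $T > 0$.
\item[(b)] If $2 \le p \le \infty$, then $\Cost_p(T,y_0) \le C_* T^{1/p-1}$ for
$0 < T \le 1$, and
\[
 \liminf_{T \to 0}\ T^{1-1/p}\, \Cost_p(T,y_0) \ge \ell(y_0,0).
\]
\end{enumerate}
\end{theorem}

In particular, under the sole constraint $|v| \le M$, the minimal time needed to
bring $y_0$ to rest lies between $(\ell(y_0,0) - o(1))/M$ and $C_*/M$ as
$M \to \infty$. For approximate control we obtain the sharp constant, for every
target. We write $v_+ = \max(v,0)$.

\begin{theorem}
\label{thm.sharp}
Let $y_0, y_1 \in L^2(0,1)$.
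\begin{enumerate}
\item[(a)] Let $y_n$ be trajectories on $[0,T_n]$ with controls $(u_n,v_n)$,
starting from $y_0$. If $T_n \to 0$ and the final states converge weakly in
$L^2(0,1)$ to the target $y_1$, then
\[
 \liminf_{n \to \infty}\ T_n \int_0^{T_n} (v_n)_+^2 \ \ge\ \ell(y_0,y_1)^2.
\]
\item[(b)] Let $M > \ell(y_0,y_1)$ and $r > 0$. For every small enough $T$, some
trajectory starting from $y_0$ satisfies $\|y(T) - y_1\|_{L^2} \le r$ and
$|v| \le M/T$.
\end{enumerate}
\end{theorem}

For $p \ge 2$, H\"older's inequality gives
\begin{equation}
\label{holder}
 T^{1/2} \|v\|_{L^2} \le T^{1-1/p} \|v\|_{L^p} \le T \|v\|_{L^\infty}.
\end{equation}
Hence $\ell(y_0,y_1)$ is the optimal value of $T^{1-1/p}\|v\|_{L^p}$ for all
$p \in [2,\infty]$, when first $T \to 0$ and then $r \to 0$. The exponent $2$ is
also a threshold when the time is fixed.

\begin{theorem}
\label{thm.fixed}
Let $T > 0$ and $M > 0$.
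\begin{enumerate}
\item[(a)] If $1 \le p < 2$ and $y_0 \in L^2(0,1)$, the states reached from
$y_0$ at time $T$ with $\|v\|_{L^p} \le M$ are dense in $L^2(0,1)$.
\item[(b)] The states reached at time $T$ with $\|v_+\|_{L^2} \le M$, from all
initial data together, are nowhere dense in $L^2(0,1)$. Their closure contains
only functions that are smooth in the open interval $(0,1)$.
\end{enumerate}
\end{theorem}

\subsection{The inviscid system as a motivation}

Without viscosity, the condition at $x = 1$ becomes $y(t,1) \ge 0$
(see~\cite{BLN} and~\cite[Section 2]{Marbach14}). The wall lets fluid out but
not in. The force can shift the fluid and add a constant to its velocity. Any
other part of the target has to enter through $x = 0$, at speed $v$. This
suggests that, in small time, one needs $\int_0^T v_+ \ge \ell(y_0,y_1)$.

An unlimited force, however, may oscillate so fast that the viscous system does
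not follow its inviscid limit. Such oscillations can change the effective
boundary condition. Liao, L\"u, Wang and Zhang~\cite{LLWZ} use this effect in
their recent preprint on Lions' problem for the Navier-Stokes equations, which is
the problem that motivated~\cite{Marbach14}. For system~\eqref{burgers}, the
inequality suggested above is in fact false, by Theorem~\ref{thm.exact}(a).
Theorem~\ref{thm.sharp} shows that its consequence $T \int v_+^2 \ge \ell^2$
survives as $T \to 0$, whatever the force.

\subsection{Previous works on Burgers' controllability}

When $u = 0$, small time global null controllability fails. This is due to
Fern\'andez-Cara and Guerrero~\cite{FCG} for a control on one side, and to
Guerrero and Imanuvilov~\cite{GI} for controls at both ends. Glass and
Guerrero~\cite{GG} reach nonzero constants, in a long enough time, with two
boundary controls that stay bounded as the viscosity vanishes.

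Chapouly~\cite{Chapouly} obtained small time global controllability to
trajectories with the force $u$ and two boundary controls.
Marbach~\cite{Marbach14} removed one boundary control for the null target, and
Robin~\cite{Robin} extended his theorem to other fluxes. In~\cite{Marbach14},
$v$ is of order $1/\varepsilon$ and the boundary layer leaves a residue bounded
by $O(\varepsilon^{1-\delta})$. This residue must fit into the ball of local
controllability, whose radius is exponentially small in $1/T$ (see~\cite{FCG}).
That construction therefore gives a bound on $v$ which is exponential in $1/T$.
Theorem~\ref{thm.exact} replaces it by the optimal order $1/T$.

When $v = 0$, local null controllability with small forces fails in small time
(Marbach~\cite{Marbach18}) and in any finite time (Nguyen and Tran~\cite{NT}).
Both proofs expand the solution to second order in $u$. Our lower bounds allow
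forces of any size together with a large boundary control.

\subsection{Strategy for the lower and upper bounds}

\textbf{Lower bounds.} In the frame that follows the force, the Cole-Hopf
transform turns~\eqref{burgers} into the heat equation on a moving interval. This
change of frame is classical for a quantum particle in a moving box~\cite{BC}.
The velocity of the interval drops out of the energy identity, so the exponential
weights of Gaffney and Davies~\cite{Davies} apply uniformly in $u$. Positivity of
the transform, already exploited in~\cite{GI}, bounds the solution away from the
walls. The main difficulty is that a huge mass might hide in a thin layer at a
wall and be released later. Section~\ref{sec.wall} rules this out. The estimate
proved there plays the role of Carleson's estimate for parabolic
equations~\cite{Salsa}, but its constant does not depend on the regularity of the
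wall. Section~\ref{sec.lower} deduces the lower bounds.

\medskip
\noindent\textbf{Approximate control.} A short and strong force translates the
state at no cost in $v$. Limits of this kind are common in bilinear control, see
for instance~\cite{DPU}. In Section~\ref{sec.approx} we combine translations with
a steady inflow, or with short pulses of $v$. We then let the boundary layer
dissipate, as in~\cite{Marbach14}.

\medskip
\noindent\textbf{Exact control.} An inflow of speed $1/T$ leaves a residue that
is far too large for a local argument. In Section~\ref{sec.exact} we move the
fluid by many small translations, in the manner of Trotter's product
formula~\cite{Trotter}. In the limit, the boundary layer disappears. As
in~\cite{CG,GG}, the decay caused by transport then beats the cost of local
control.

\subsection{A linear form of the controlled system}

For given functions $U$ and $v$ of time, consider
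\begin{equation}
\label{linear}
\left\{
\begin{array}{rll}
 z_t + U z_x & = z_{xx} & \quad \mbox{in } (0,T) \times (0,1), \\
 2 z_x & = (U - v) z & \quad \mbox{at } x = 0, \\
 2 z_x & = U z & \quad \mbox{at } x = 1.
\end{array}
\right.
\end{equation}

\begin{lemma}
\label{lem.cole}
Let $y$ be a trajectory and $U$ a primitive of $u$. Then $y = U - 2z_x/z$, where
$z \in H^1(0,T;L^2) \cap L^2(0,T;H^2)$ solves~\eqref{linear} and is continuous
and positive on $[0,T] \times [0,1]$.
\end{lemma}

\begin{proof}
The function $w = y - U$ satisfies $w_t = (w_x - Uw - w^2/2)_x$. So there is
$\Psi$ with $\Psi_x = w$ and $\Psi_t = w_x - Uw - w^2/2$. Since
$X \subset L^4((0,T) \times (0,1))$, we have
$\Psi \in H^1(0,T;L^2) \cap L^2(0,T;H^2) \subset C([0,T];H^1)$. The function
$z = e^{-\Psi/2}$ has the required properties.
\end{proof}

Conversely, let $U$ and $v$ be smooth and constant near $t = 0$, and let
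$z(0) \in H^1(0,1)$ be positive on $[0,1]$. By linear parabolic theory and the
maximum principle, the solution of~\eqref{linear} is positive and has the above
regularity. Then $y = U - 2z_x/z$ is a trajectory with controls $U'$ and $v$.

% ==============================================================================
\section{Analysis of the heat equation near a receding wall}
\label{sec.wall}
% ==============================================================================

\subsection{An energy identity that ignores the motion}

Let $\tau, L > 0$ and $v \in L^2(0,\tau)$. Let $s \in C^1[0,\tau]$ satisfy
$s(0) = 0$ and $s \le 0$, and set $D = \{0 < t < \tau,\ s(t) < \xi < L\}$. A
\emph{wall solution} is a function $Z \in C(\overline D)$ with
$Z_t, Z_\xi, Z_{\xi\xi} \in L^2(D)$ such that
\begin{gather}
 Z_t = Z_{\xi\xi} \ \mbox{ in } D, \qquad
 2 Z_\xi = -(s' + v) Z \ \mbox{ at } \xi = s(t), \label{wall} \\
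 |Z(t,\xi)| \le \max(t^{-1}, \xi^{-2}) \quad \mbox{for } 0 < \xi \le L.
 \label{apriori}
\end{gather}
In this section, space integrals are taken over $(s(t),L)$, and $\|\cdot\|$ is
the corresponding $L^2$ norm. Let $\phi(t,\xi)$ be smooth and vanish for
$\xi \ge L$, and set $W = \phi Z$. Then
\begin{equation}
\label{energy}
 \frac{d}{dt} \int W^2 + 2 \int W_\xi^2
 = v\, W(t,s(t))^2 + 2 \int Z^2 (\phi_\xi^2 + \phi \phi_t).
\end{equation}
Indeed, the motion of the endpoint contributes $-s' W^2$, the integration by
parts contributes $(s'+v) W^2$, and
$Z_\xi (\phi^2 Z)_\xi = W_\xi^2 - Z^2 \phi_\xi^2$. Since $W$ vanishes at $L$, we
have $\sup W^2 \le 2 \|W\| \|W_\xi\|$. Therefore
\begin{equation}
\label{trace}
 v\, W(t,s(t))^2 \le k \|W_\xi\|^2 + \frac{v_+^2}{k} \|W\|^2
 \qquad \mbox{for } k = 1, 2.
\end{equation}

\subsection{No mass can hide at the wall}

Fix a smooth function $\omega \ge 0$ with $\omega(r) = e^{-r}$ for $r \le 1$ and
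$\omega(r) = 0$ for $r \ge 2$. Given $\varepsilon > 0$, write
$V(t) = \frac{1+\varepsilon}{2} \int_0^t v_+^2$.

\begin{lemma}
\label{lem.hide}
There is $C_\varepsilon$, depending only on $\varepsilon$, such that every wall
solution satisfies, for $0 < t \le \min(\tau, L^2/4)$,
\[
 N(t) := \int Z(t,\xi)^2\, \omega(\xi/\sqrt t)^2 \, d\xi
 \ \le\ C_\varepsilon\, t^{-3/2} e^{V(t)}.
\]
\end{lemma}

The idea is to look at the time where the estimate is worst. Shortly before that
time, the dissipation is bounded relative to the mass. So the mass is not
concentrated, and the wall has not just swept through it. It must then be
visible from the region where~\eqref{apriori} applies.

\begin{proof}
\textbf{Choice of a scale.} Set $Q(t) = t^{3/2} e^{-V(t)} N(t)$. This function is
continuous, and $Q(0^+) = 0$ because $Z$ is bounded and $s(t) = O(t)$. For
$h > 0$, the change
\[
 Z \to h Z(ht, \sqrt h\, \xi), \qquad s \to s(ht)/\sqrt h, \qquad
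 v \to \sqrt h\, v(ht)
\]
preserves wall solutions and turns $Q(t)$ into $Q(ht)$. Suppose that the lemma
fails. Rescaling at a maximum point of $Q$, we get a sequence of wall solutions
with $\tau \ge 1$, $L \ge 2$, $Q \le Q(1)$ on $(0,1]$ and $Q(1) \to \infty$. We
omit the index and discard finitely many terms when needed. Constants do not
depend on the index.

Set $\eta = N(1)^{-1/2}$ and $E = \int_{1/2}^1 v_+^2$. Since
$\eta^2 = e^{-V(1)}/Q(1)$, we have
\begin{equation}
\label{eta}
 \eta \to 0, \qquad \eta^2 \le e^{-(1+\varepsilon)E/2}.
\end{equation}
Replace $Z$ by $\eta Z$. Then $N(1) = 1$ and, for $1/2 \le t \le 1$,
\begin{equation}
\label{normal}
 N(t) \le 3 e^{V(t) - V(1)} \le 3, \qquad
 |Z(t,\xi)| \le 2\eta \ \mbox{ for } \sqrt t \le \xi \le 2.
\end{equation}

\textbf{Bounds on the control and the dissipation.} Take
$\phi = \omega(\xi/\sqrt t)$ and write $\xi_- = \max(-\xi,0)$. For
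$\xi \le \sqrt t$ and $1/2 \le t \le 1$,
\[
 2(\phi_\xi^2 + \phi\phi_t) = t^{-1} (2 + \xi/\sqrt t)\, \phi^2
 \le (6 - \xi_-)\, \phi^2.
\]
Using~\eqref{normal} for $\xi \ge \sqrt t$, we deduce from~\eqref{energy}
and~\eqref{trace} that
\begin{equation}
\label{diff}
 N' + (2-k) \int W_\xi^2 + \int \xi_- W^2
 \le \Big( \frac{v_+^2}{k} + 6 \Big) N + C\eta^2.
\end{equation}
With $k = 2$, Gr\"onwall's lemma gives
\begin{equation}
\label{gronwall}
 1 \le C e^{E/2} \big( N(t) + \eta^2 \big) \qquad \mbox{for } 1/2 \le t \le 1.
\end{equation}
At $t = 1/2$, \eqref{eta} and~\eqref{normal} turn this into
$1 \le C e^{-\varepsilon E/2}$. Hence $E$ is bounded. Then~\eqref{gronwall} gives
$N \ge 2c$ on $[1/2,1]$ for some $c > 0$.

Now integrate~\eqref{diff} with $k = 1$. We find $\theta \in (3/4,1)$ at which
$\int (W_\xi^2 + \xi_- W^2) \le C$. In particular
$\sup W(\theta,\cdot)^2 \le C_1$. Choose $m$ such that
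\begin{equation}
\label{median}
 \int_{\xi < m} W(\theta,\xi)^2 d\xi = \int_{\xi > m} W(\theta,\xi)^2 d\xi \ge c.
\end{equation}
The bound on $\int \xi_- W^2$ gives $m \ge -C$, and~\eqref{normal} gives
$m \le 1$. Fix $\rho \in (0,1/4)$ with $2 \rho C_1 \le c/2$.

\textbf{A rectangle that the wall does not enter.} Let $\chi(\xi) \in [0,1]$ be
smooth, equal to $1$ for $\xi \le m$ and to $0$ for $\xi \ge m + \rho$, with
$|\chi'| \le 2/\rho$. For $\xi \le \sqrt t$ we have
$(\chi\phi)_\xi^2 + \chi^2 \phi \phi_t \le C \rho^{-2} \phi^2$. Applying
\eqref{energy} and~\eqref{trace} with the weight $\chi\phi$, we see that
$J = \int \chi^2 W^2$ satisfies
\[
 J' \le \tfrac12 v_+^2 J + C\rho^{-2} \qquad \mbox{on } (1/2,1).
\]
If $s(t) \ge m + \rho$ at some time $t \in [1/2,\theta]$, then $J(t) = 0$, and so
$c \le J(\theta) \le C \rho^{-2} (\theta - t)$. Hence there is a constant
$h \in (0,1/4)$ such that $s < m + \rho$ on $[\theta - h, \theta]$.

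\textbf{Passing to the limit.} In $(\theta - h, \theta] \times (m + \rho, 2)$,
the function $Z$ solves the heat equation. It is bounded in $L^2$ there,
by~\eqref{normal} and because $\phi \ge e^{-1}$ for $\xi \le \sqrt t$. Take a
subsequence along which $m \to m_\infty \le 1$. By interior estimates, we may
assume that $Z(\theta + \cdot, \cdot)$ converges locally uniformly on
$(-h,0] \times (m_\infty + \rho, 2)$ to a solution of the heat equation. The
limit is analytic in $\xi$, and it vanishes for $\xi > 3/2$ by~\eqref{normal}.
So it is zero. Together with~\eqref{normal}, this shows that
$W(\theta,\cdot) \to 0$ uniformly on $[m + 2\rho, 2]$. Now~\eqref{median} gives
$c \le 2\rho C_1 + o(1) \le c/2 + o(1)$, a contradiction.
\end{proof}

\subsection{Decay in the uncovered region}

\begin{lemma}
\label{lem.decay}
Every wall solution satisfies, for $\lambda \ge \max(\tau^{-1/2}, 2/L)$,
\[
 \int_{s(\tau)}^0 Z(\tau,\xi)^2 e^{-2\lambda\xi} \, d\xi
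 \le C_\varepsilon\, \lambda^3 \exp\big( 2\lambda^2\tau + V(\tau) \big).
\]
\end{lemma}

\begin{proof}
Let $F(t) = \int Z^2 \omega(\lambda\xi)^2$. Lemma~\ref{lem.hide} gives
$F(\lambda^{-2}) \le C_\varepsilon \lambda^3 e^{V(\lambda^{-2})}$. For
$t \ge \lambda^{-2}$ and $1 \le \lambda\xi \le 2$, we have $|Z| \le \lambda^2$
by~\eqref{apriori}. So~\eqref{energy} and~\eqref{trace} yield
$F' \le (2\lambda^2 + v_+^2/2) F + C\lambda^5$ on $(\lambda^{-2},\tau)$.
Gr\"onwall's lemma gives the result.
\end{proof}

% ==============================================================================
\section{Displacement of the fluid and lower bounds}
\label{sec.lower}
% ==============================================================================

\subsection{How far the walls can move}

Let $y$ be a trajectory on $[0,T]$. Set
\[
 U(t) = -\int_t^T u, \qquad s(t) = \int_t^T U, \qquad R = \|y(T)\|_{L^1}.
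\]
Take $z$ from Lemma~\ref{lem.cole}, multiplied by a constant so that
$\max z(T,\cdot) = 1$. Since $U(T) = 0$, we have $z(T,\cdot) \ge e^{-R/2}$. The
function $Z(t,\xi) = z(t, \xi - s(t))$ solves the heat equation for
$s(t) < \xi < s(t) + 1$, with
\[
 2Z_\xi = -(s'+v) Z \ \mbox{ at } \xi = s(t), \qquad
 2Z_\xi = -s' Z \ \mbox{ at } \xi = s(t) + 1.
\]

\begin{lemma}
\label{lem.move}
Let $a, b, \varepsilon > 0$ with $a + b < 1$. There is $C = C(a,b,\varepsilon)$
with the following property. Assume that $0 < \tau \le \min(1,T)$ and
$-b \le s \le a$ on $[t_0,T]$, where $t_0 = T - \tau$. Then, with
$I = (a,1-b)$,
\begin{equation}
\label{strip}
 Z(t,\xi) \le C \max\big( (t-t_0)^{-1}, \operatorname{dist}(\xi,\partial I)^{-2} \big)
 \quad \mbox{on } (t_0,T] \times I.
\end{equation}
Moreover,
\begin{align}
 \frac{a^2}{\tau} &\le (1+\varepsilon) \int_{t_0}^T v_+^2 + 2R + 8 \log\frac1\tau + C
 && \mbox{if } s(t_0) = a, \label{left} \\
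 \frac{b^2}{\tau} &\le 2R + 8\log\frac1\tau + C
 && \mbox{if } s(t_0) = -b. \label{right}
\end{align}
\end{lemma}

\begin{proof}
The rectangle $[t_0,T] \times I$ lies between the two walls. Let $2L$ be the
length of $I$ and $\psi(\xi) = \sin(\pi(\xi-a)/2L)$. Since $Z > 0$, two
integrations by parts give
\[
 \frac{d}{dt} \int_I Z\psi \ge - \Big( \frac{\pi}{2L} \Big)^2 \int_I Z\psi.
\]
As $Z(T,\cdot) \le 1$, it follows that $\int_I Z\psi \le C$ on $[t_0,T]$. Let
$2\rho$ be the minimum of $\sqrt{t-t_0}$ and
$\operatorname{dist}(\xi,\partial I)$. On $(\xi-\rho,\xi+\rho)$ we have
$\psi \ge \rho/L$. The interior estimate for the heat equation then gives
\[
 Z(t,\xi) \le C\rho^{-3} \int_{t-\rho^2}^t \int_{\xi-\rho}^{\xi+\rho} Z
 \le C\rho^{-2},
\]
which is~\eqref{strip}.

Assume that $s(t_0) = a$. By~\eqref{strip}, $C^{-1} Z(t_0+t, a+\xi)$ is a wall
solution, and its wall ends at $-a$. Take $\lambda = a/(2\tau)$. We may assume
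that $\lambda \ge \max(\tau^{-1/2}, 2/L, 1/a)$, since otherwise $\tau$ is bounded
below and~\eqref{left} holds for large $C$. In Lemma~\ref{lem.decay}, keep only
the integral over $(-a, -a + 1/\lambda)$. We obtain
\[
 e^{-R} \lambda^{-1} e^{2\lambda a} \le C \lambda^3
 \exp\Big( 2\lambda^2\tau + \frac{1+\varepsilon}{2} \int_{t_0}^T v_+^2 \Big).
\]
Since $2\lambda a - 2\lambda^2\tau = a^2/(2\tau)$ and $\lambda \le 1/\tau$, this
proves~\eqref{left}.

If $s(t_0) = -b$, then $C^{-1} Z(t_0+t, 1-b-\xi)$ is a wall solution with wall
$-b - s(t_0+t)$ and with zero control. The same computation gives~\eqref{right}.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}(a)]
After extraction, $T_n \int (v_n)_+^2$ tends to its lower limit, which we call
$l^2$ with $l \ge 0$. There is nothing to prove if $l \ge 1$, so let $l < 1$.

Take $a \in (l,1)$, $b \in (0,1-a)$, and $\varepsilon > 0$ with
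$(1+\varepsilon) l^2 < a^2$. Recall that $s_n(T_n) = 0$. If $s_n$ does not stay
in $(-b,a)$, apply Lemma~\ref{lem.move} from the last time at which it equals
$-b$ or $a$. Multiply~\eqref{left} or~\eqref{right} by $\tau \le T_n$. The final
states are bounded in $L^1$, so we get $a^2 \le (1+\varepsilon) l^2 + o(1)$ or
$b^2 \le o(1)$. Both are impossible for large $n$. Hence $-b < s_n < a$ on
$[0,T_n]$ for large $n$. As $a$ and $b$ are arbitrary, we may assume that
$s_n(0) \to \sigma \in [0,l]$.

Let $\chi \in C_c^\infty(l,1)$, and choose $a$ and $b$ so that $I$ contains its
support. The bound $\int_I Z_n \psi \le C$ from the previous proof gives
\begin{equation}
\label{frozen}
 \int \chi \big( Z_n(T_n) - Z_n(0) \big) = \int_0^{T_n} \!\! \int \chi'' Z_n = O(T_n).
\end{equation}
Let $f_j(x) = \exp(-\frac12 \int_0^x y_j)$ for $j = 0,1$ be the transforms of the
initial state and of the target. Then $Z_n(T_n)$ converges uniformly to a
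positive multiple of $f_1$. Also
\[
 Z_n(0,\xi) = e^{\alpha_n \xi + \beta_n} f_0(\xi - s_n(0))
\]
for some real $\alpha_n$ and $\beta_n$. Apply~\eqref{frozen} to two nonzero
functions $\chi \ge 0$ supported in disjoint compact intervals. Both integrals
$\int \chi Z_n(0)$ have positive limits. Their ratio shows that $\alpha_n$ is
bounded, and then $\beta_n$ is bounded too. Along a subsequence, \eqref{frozen}
yields $f_1(\xi) = e^{\alpha\xi + \beta} f_0(\xi - \sigma)$ on $(l,1)$ for some
$\alpha$ and $\beta$. Taking logarithmic derivatives, we conclude that
$\ell(y_0,y_1) \le l$.
\end{proof}

With $y_1 = 0$ and~\eqref{holder}, this proves the lower bound in
Theorem~\ref{thm.exact}(b).

\begin{proof}[Proof of Theorem~\ref{thm.fixed}(b)]
Consider a sequence of trajectories with $\|v_+\|_{L^2} \le M$ whose final states
converge in $L^2$. Then $R$ is bounded. Take $a = b \in (0,1/2)$.
By~\eqref{left} and~\eqref{right}, there is $\tau > 0$, the same for all these
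trajectories, such that $|s| < a$ on $[T-\tau,T]$. By~\eqref{strip} and interior
estimates, all derivatives of $Z(T,\cdot)$ are bounded on compact subsets of
$(a,1-a)$. Since $Z(T,\cdot) \ge e^{-R/2}$, the same holds for $y(T)$. As $a$ is
arbitrary, the limit is smooth in $(0,1)$. Such functions form a proper subspace
of $L^2(0,1)$, which has empty interior.
\end{proof}

% ==============================================================================
\section{Inflow stage and approximate controllability}
\label{sec.approx}
% ==============================================================================

\subsection{Translations are free}

We now work with~\eqref{linear} for $U, v \in L^\infty$ and $z(0) \in L^2(0,1)$.
It has a unique solution in $X$ in the variational sense: for
$\varphi \in H^1(0,1)$,
\begin{equation}
\label{weak}
 \frac{d}{dt} \int_0^1 z\varphi + \int_0^1 z_x \varphi'
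 + \frac U2 \int_0^1 (z_x \varphi - z\varphi') = \frac v2\, z(t,0) \varphi(0).
\end{equation}
Nonnegative data give nonnegative solutions, and
\begin{equation}
\label{energy2}
 \frac{d}{dt} \int_0^1 z^2 + 2\int_0^1 z_x^2 = v\, z(t,0)^2.
\end{equation}
We call such an evolution a \emph{phase}. A phase is \emph{passive} if
$U = v = 0$. It is then given by the Neumann heat semigroup $P_t$, which is
strongly continuous on $L^2$ and on $H^1$. We recall that, for $t \le 1$,
\begin{equation}
\label{semigroup}
\begin{gathered}
 \|P_t f\|_{L^2} \le C t^{-1/4} \|f\|_{L^1}, \qquad
 \|P_t f\|_{H^1} \le C t^{-3/4} \|f\|_{L^1}, \\
 \|(P_t f)'\|_{L^\infty} \le C t^{-1/4} \|f\|_{H^1}.
\end{gathered}
\end{equation}
For $d \in \R$, let $(S_d f)(x) = f(x-d)$ if $0 < x - d < 1$, and $0$ otherwise.
A \emph{jump} replaces the state $f$ by $S_d f$ and takes no time. A
\emph{program} is a finite sequence of phases and jumps. Its duration and its
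control $v$ are obtained by putting the phases end to end. Programs can be
approximated by true trajectories.

\begin{lemma}
\label{lem.program}
Let $y_0 \in L^2(0,1)$ and $c \in \R$. Suppose that a program of duration $T$
ends with a passive phase and takes $\exp(-\frac12 \int_0^x (y_0 + c))$ to
$\zeta \ne 0$. Then there is a sequence of trajectories on $[0,T]$ starting from
$y_0$ such that:
\begin{itemize}
\item the controls $u_n, v_n$ are smooth and vanish near $T$;
\item $\|v_n\|_{L^p} \le \|v\|_{L^p}$ for all $p \in [1,\infty]$;
\item the final states are $-2\zeta_n'/\zeta_n$, with $\zeta_n > 0$ and
$\zeta_n \to \zeta$ in $H^1(0,1)$.
\end{itemize}
Since $\zeta > 0$ on $[0,1]$, the final states tend to $-2\zeta'/\zeta$ in $L^2$.
\end{lemma}

\begin{proof}
\textbf{Removing the jumps.} Consider the phase of duration $h \le 1$ with
$U = d/h$ and $v = 0$. The function $e^{-Ux/2 + U^2t/4} z$ solves the Neumann
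heat equation. Let $G_h$ be the heat kernel on $\R$. By the method of images,
the kernel of the phase is
\[
 G_h(x - x' - d) \sum_{x'' \in \pm x' + 2\mathbb{Z}}
 \exp\Big( - \frac{(x-x'')^2 - (x-x')^2}{4h} \Big).
\]
Among the points $x''$, the closest to $x$ is $x'$. So the sum is uniformly
bounded, and it tends to $1$ locally uniformly in $(0,1)^2$ as $h \to 0$. For
$f \in C_c(0,1)$, the final state thus converges boundedly and pointwise to
$S_d f$. The phase is an $L^2$ contraction by~\eqref{energy2}, so it converges
strongly to $S_d$ on $L^2$. Replace each jump by such a phase, and shorten the
last passive phase to keep the duration $T$. That last phase turns $L^2$
convergence into $H^1$ convergence.

\textbf{Smoothing the controls.} Now fix a program without jumps. Set $U = -c$
and $v = 0$ for $t < 1/n$, then mollify at a smaller scale. This does not
increase $\|v\|_{L^p}$, and $(U_n,v_n) \to (U,v)$ boundedly and almost
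everywhere. The difference $z_n - z$ satisfies~\eqref{weak} for $(U_n,v_n)$, with
a source whose norm in $(H^1)'$ is at most
$C(|U_n - U| + |v_n - v|) \|z\|_{H^1}$. This tends to $0$ in $L^2(0,T)$, so
$z_n \to z$ in $X$. The passive phase gives $z_n(T) \to z(T)$ in $H^1$. Finally,
$U_n - 2\partial_x z_n/z_n$ is a trajectory, and it starts from $y_0$ because
$U_n(0) = -c$.
\end{proof}

\subsection{A steady inflow attains the sharp constant}

We first push the useless left part of the initial state out through $x = 0$.
We then let the missing part of the target flow in at constant speed.

\begin{proof}[Proof of Theorem~\ref{thm.sharp}(b)]
Take $\ell = \ell(y_0,y_1)$, $\sigma$ and $c$ as in~\eqref{def.ell}, with
$\sigma = 1$ if $\ell = 1$. Then $d = \ell - \sigma$ lies in $[0,1)$. Extend
$y_1$ by zero, and fix $\kappa \in (0,1/2)$ such that
\[
 \frac{\ell + \kappa}{1 - 2\kappa} < M, \qquad
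 \|y_1(\cdot - \kappa) - y_1\|_{L^2(0,1)} < r.
\]
Let $f_0 = \exp(-\frac12 \int_0^x (y_0 + c))$ and
$f_1 = \exp(-\frac12 \int_0^x y_1)$. Constants below do not depend on $T$.

\textbf{Preparation.} Start from $f_0$, with a passive phase of duration
$\kappa T$ followed by the jump $S_{-d}$. The resulting state is the restriction
to $(0,1)$ of
\[
 g_0(x) = \left\{
 \begin{array}{ll}
  \gamma\, (P_{\kappa T} f_1)\big( \max(x + \ell, 0) \big) & \mbox{for } x \le 0, \\
  (P_{\kappa T} f_0)(x + d) & \mbox{for } 0 < x < 1 - d, \\
  0 & \mbox{for } x \ge 1 - d,
 \end{array}
 \right.
\]
where $\gamma > 0$ makes $g_0$ continuous at $0$. On $(-\infty, 1-d)$, the
function $g_0$ lies between two positive constants, and its Lipschitz constant
is $O(T^{-1/4})$ by~\eqref{semigroup}. By~\eqref{def.ell}, as $T \to 0$, $g_0$
tends on $(-\infty, 1-\ell)$ to a positive multiple of $f_1(\cdot + \ell)$. This
convergence is uniform, and the derivatives converge in $L^2$.

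\textbf{Inflow.} Let $g$ solve the heat equation on $\R$ with datum $g_0$. Set
$t_1 = (1 - 2\kappa) T$ and $H = (\ell + \kappa)/t_1$. For $0 \le t \le t_1$,
define
\begin{equation}
\label{images}
 z(t,x) = g(t, x - Ht) + e^{H(x-1)} g(t, 2 - x - Ht).
\end{equation}
Then $z(0) = g_0$ on $(0,1)$. A direct computation shows that $z$
solves~\eqref{linear} with $U = H$ and $v = H - 2z_x(t,0)/z(t,0)$.

Let us bound $v$. The value $z(t,0)$ is bounded below by a positive constant, and
\[
 |g_x(t,x)| \le C T^{-1/4} + C\, G_t(x - 1 + d).
\]
The last term is bounded at $x = -Ht$. At $x = 2 - Ht$ it is $O(\sqrt H)$, as one
sees by treating the cases $Ht \le 1/2$ and $Ht > 1/2$ separately. Thanks to the
factor $e^{-H}$ in~\eqref{images}, we get $v = H + O(T^{-1/4})$. Thus
$|v| \le M/T$ for small $T$.

\textbf{Dissipation.} At $t = t_1$, the first term of~\eqref{images} involves $g$
only at points less than $1 - \ell - \kappa$. So it converges in $H^1(0,1)$ to a
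positive multiple of $f_1(\cdot - \kappa)$. The second term is the boundary
layer, and its $L^1$ norm is $O(1/H) = O(T)$. We end with a passive phase of
duration $\kappa T$. This does not change the limit of the first term.
By~\eqref{semigroup}, it makes the second term $O(T^{1/4})$ in $H^1$. Hence the
final state $\zeta$ of the program satisfies
$-2\zeta'/\zeta \to y_1(\cdot - \kappa)$ in $L^2$ as $T \to 0$. For each small
$T$, Lemma~\ref{lem.program} provides the required trajectory.
\end{proof}

\subsection{Short pulses when $p < 2$}

\begin{lemma}
\label{lem.pulse}
Let $1 \le p < 2$ and $m > 0$, and let $f$ be continuous and positive on $[0,1]$.
There are phases starting from $f$ whose durations and norms $\|v\|_{L^p}$ tend
to zero, and whose final states converge weakly to the measure $f + m\delta_0$ on
$[0,1]$.
\end{lemma}

\begin{proof}
Take $U = 0$ and $v = 2K$ with $K$ large. By~\eqref{weak}, the mass $\int z$
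grows at the rate $K z(t,0)$. With $\varphi = e^{-Kx}$, we get
\[
 \frac{d}{dt} \int_0^1 z e^{-Kx}
 = K^2 \int_0^1 z e^{-Kx} + K e^{-K} z(t,1) \ge K^2 \int_0^1 z e^{-Kx}.
\]
So the mass is at least $e^{K^2t} \min f/(2K)$. We stop at the time $t_K$ when it
has grown by $m$. Then $t_K = O(K^{-2} \log K)$, and
$\|v\|_{L^p}^p = O(K^{p-2} \log K) \to 0$. For $\varphi \in C^2[0,1]$ with
$\varphi'(0) = \varphi'(1) = 0$, \eqref{weak} gives
$\int z(t_K) \varphi = \int f\varphi + m\varphi(0) + O(t_K)$. These test
functions are dense in $C[0,1]$, and the masses are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.fixed}(a)]
Let $y_1 \in L^2(0,1)$, and set $f_j = \exp(-\frac12 \int_0^x y_j)$ for
$j = 0,1$. Fix $\tau \in (0,T)$ and let $f = P_{T-\tau} f_0$. Consider sequences
of programs starting from $f$ whose durations and norms $\|v\|_{L^p}$ tend to
zero. Let $\mathcal{A}$ be the set of nonzero measures on $[0,1]$ that are weak
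limits of their final states. It contains $f$. Weak convergence of nonnegative
measures on $[0,1]$ is metrizable, so $\mathcal{A}$ contains its nonzero limit
points. Moreover, if $\mu \in \mathcal{A}$, then:
\begin{itemize}
\item $\mu + m\delta_0 \in \mathcal{A}$ for $m > 0$. Indeed, we can append a very
short passive phase, which makes the state continuous and positive, and then use
Lemma~\ref{lem.pulse}.
\item $S_d \mu \in \mathcal{A}$ for $0 < d < 1$, provided that $\mu([0,1-d)) > 0$
and $\mu$ has no atom at $1-d$. Indeed, we can append a jump.
\end{itemize}
Let $m_j = \int_{j/n}^{(j+1)/n} f_1$. Add the masses $m_{n-1}, \dots, m_0$ in
this order, with a jump $S_{1/n}$ between two consecutive additions. This shows
that $S_{1-1/n} f + \sum_j m_j \delta_{j/n}$ belongs to $\mathcal{A}$. Letting
$n \to \infty$, we get $f_1 \in \mathcal{A}$.

Put a passive phase of duration $T - \tau$ before the corresponding programs, and
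another one after them so that the total duration is $T$. These programs take
$f_0$ to states that converge to $P_\tau f_1$ in $H^1$, while
$\|v\|_{L^p} \to 0$. Since $P_\tau f_1 \to f_1$ in $H^1$ as $\tau \to 0$,
Lemma~\ref{lem.program} completes the proof.
\end{proof}

% ==============================================================================
\section{Removal of the boundary layer and exact null controllability}
\label{sec.exact}
% ==============================================================================

\subsection{Transport by small jumps}

Let $H, \tau > 0$ and $f \in L^2(0,1)$, and consider the Neumann problem
\begin{equation}
\label{neumann}
 \zeta_t + H\zeta_x = \zeta_{xx}, \qquad \zeta_x(t,0) = \zeta_x(t,1) = 0,
 \qquad \zeta(0) = f.
\end{equation}
The associated velocity $H - 2\zeta_x/\zeta$ equals $H$ at both ends, so there is
no boundary layer. Our two controls can imitate this problem.

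\begin{lemma}
\label{lem.trotter}
Let $h = \tau/n$. Starting from $f$, repeat $n$ times a phase of duration $h$
with $U = 0$ and $v = 2H$, followed by the jump $S_{Hh}$. As $n \to \infty$, the
final state converges weakly in $L^2(0,1)$ to $\zeta(\tau)$.
\end{lemma}

\begin{proof}
Let $z(t)$ be the state, taken right continuous in time, and let $z^j$ be its
value just before the jump at time $jh$. Let $\bar z = z^j$ on $((j-1)h, jh)$.
Jumps do not increase the $L^2$ norm. By~\eqref{energy2} and the trace
inequality, $z$ is therefore bounded in $L^\infty(L^2) \cap L^2(H^1)$, uniformly
in $n$.

Each phase is a gradient flow, along which $\int z_x^2 - H z(t,0)^2$ decreases.
With the trace inequality, this gives
\[
 h \|z^j\|_{H^1}^2 \le C \int_{(j-1)h}^{jh} \big( 1 + \|z_x\|_{L^2}^2 \big) dt.
\]
So $\bar z$ is also bounded in $L^2(H^1)$. Fix $\varphi \in C^2[0,1]$.
By~\eqref{weak}, $\int (z - \bar z) \varphi = O(\sqrt h)$. Along a subsequence,
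$z$ and $\bar z$ thus have a common weak limit $w$ in $L^2(H^1)$.

For $q \in H^1(0,1)$ and small $d > 0$, we have
\begin{align*}
 \int_0^1 (S_d q - q) \varphi
 &= \int_0^{1-d} q \big( \varphi(\cdot + d) - \varphi \big) - \int_{1-d}^1 q\varphi \\
 &= -d \Big( \int_0^1 q' \varphi + q(0)\varphi(0) \Big) + O\big( d^{3/2} \|q\|_{H^1} \big).
\end{align*}
We add up the contributions of the phases, given by~\eqref{weak}, and those of
the jumps. The boundary terms are $H z(t,0) \varphi(0)$ and
$-H \bar z(t,0) \varphi(0)$, and they cancel in the limit. For every
$t \in [0,\tau]$, we obtain
\[
 \int_0^1 (z(t) - f)\varphi \ \longrightarrow\
 - \int_0^t \!\! \int_0^1 (w_x \varphi' + H w_x \varphi).
\]
Hence $w$ is the variational solution of~\eqref{neumann}. By uniqueness, the
whole sequence converges, and $z(\tau) \rightharpoonup \zeta(\tau)$.
\end{proof}

\subsection{A quantitative local step}

We use the following known result (see Miller~\cite{Miller}). On a circle, the
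heat equation $w_t - w_{xx} = F$ can be steered from any $w_0 \in L^2$ to zero in
any time $\tau \le 1$ by a source $F$ supported in a given open arc, with
$\|F\|_{L^2} \le e^{C/\tau} \|w_0\|_{L^2}$. The constant depends only on the
circle and the arc. We transfer it to Burgers' equation by the Cole-Hopf
transform, as in~\cite[Section 5]{Marbach14}.

\begin{lemma}
\label{lem.local}
There is an absolute constant $C_0$ with the following property. Let
$0 < \tau \le 1$, and let $f \in H^1(0,1)$ be positive on $[0,1]$, with
$\eta := e^{C_0/\tau} \|f - 1\|_{L^2} \le 1$. Then $-2f'/f$ can be steered to
zero in time $\tau$, with $u = 0$ and a smooth control $v$ which vanishes near
$t = 0$ and satisfies $|v| \le \eta$.
\end{lemma}

\begin{proof}
Extend $f - 1$ to an even $2$-periodic function, and view it on
$\R/4\mathbb{Z}$. Let it evolve by the heat equation until time $\tau/2$. Then
steer it to zero at time $\tau$ with a source supported in the arc $(5/2,7/2)$.
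Call the solution $w$. The reflection $x \mapsto 2 - x$ preserves the datum and
the arc. Averaging $w$ with its reflection, we may assume that $w_x(t,1) = 0$.

For $t \le \tau/2$, we have $1 + w = P_t f > 0$ on $[0,1]$. On
$[\tau/2,\tau] \times [0,1]$, the energy estimate and interior estimates give
$|w| + |w_x| \le \eta/4$, provided that $C_0$ is large enough. Then
$y = -2w_x/(1+w)$ is the required trajectory.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm.exact}}

\textbf{The case $p < 2$.} Let $\tau = \min(1,T/2)$. By
Theorem~\ref{thm.fixed}(a), we can make both $\|y(T-\tau)\|_{L^2}$ and
$\|v\|_{L^p(0,T-\tau)}$ arbitrarily small. Then
$f = \exp(-\frac12 \int_0^x y(T-\tau))$ is arbitrarily close to $1$.
Lemma~\ref{lem.local} brings the state to zero with an arbitrarily small control.

\medskip
\noindent\textbf{The case $p \ge 2$.} The lower bound was proved in
Section~\ref{sec.lower}. By~\eqref{holder}, it remains to find a null control
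with $|v| \le C_*/T$. Let $\tau = T/4$ and $H = A/\tau$, where $A \ge 1$ will be
an absolute constant.

Start from $\exp(-\frac12 \int_0^x y_0)$ with a passive phase of duration $\tau$,
and call the result $f$. This phase preserves the mass, so
$\|f\|_{L^2} \le C\tau^{-1/4} \|f\|_{L^1}$ by~\eqref{semigroup}. Let $\zeta$
solve~\eqref{neumann}. The Neumann operator $-\partial_x^2 + H\partial_x$ is
self-adjoint in $L^2(e^{-Hx} dx)$. Its eigenvalues are $0$ and
$H^2/4 + k^2\pi^2$ for $k \ge 1$. Let $m$ be the mean of $f$ for the weight
$e^{-Hx}$. Then $m \ge e^{-H} \|f\|_{L^1}$, and
\[
 \Big\| \frac{\zeta(\tau)}{m} - 1 \Big\|_{L^2}
 \le e^{H/2 - H^2\tau/4} \frac{\|f\|_{L^2}}{m}
 \le C\tau^{-1/4} \exp\Big( \frac{6A - A^2}{4\tau} \Big).
\]
Fix $A$ so that the right-hand side is at most $\frac12 e^{-C_0/\tau}$ for all
$\tau \le 1$.

In the second quarter of the time, run the program of Lemma~\ref{lem.trotter}. In
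the third quarter, use a passive phase. On $L^2$, the operator $P_\tau$ is a
compact contraction which fixes constants. So, for large $n$, the state at time
$3\tau$ satisfies $\|z/m - 1\|_{L^2} < e^{-C_0/\tau}$. By
Lemma~\ref{lem.program}, the same inequality holds for the transform of a true
trajectory with $|v| \le 2H = 8A/T$. In the last quarter, Lemma~\ref{lem.local}
brings this trajectory to zero with $|v| \le 1$. This proves the theorem with
$C_* = 8A$. \qed

% ==============================================================================
\section{Conclusion}
% ==============================================================================

An unlimited uniform force acts very differently on outflow and on inflow. It can
remove the boundary layer where the fluid leaves the domain
(Lemma~\ref{lem.trotter}). It cannot lower, at leading order, the boundary energy
$\ell^2/T$ needed to bring in a length $\ell$ of new fluid in a short time $T$
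(Lemma~\ref{lem.move}). This fixes how far the boundary control
of~\cite{Marbach14} can be reduced.

Our constructions give no bound on $u$. For exact null controllability and
$p \ge 2$, we have found the order of $\Cost_p(T,y_0)$ for nonconstant $y_0$, but
not the constant. We do not know whether $T^{1-1/p} \Cost_p(T,y_0)$ has a limit,
nor whether it stays strictly above the approximate value $\ell(y_0,0)$.

\end{document}
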